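# Waiting Time Bounds with the Optimal Decay Rate for Barrier Mode Parallel Systems with General IID Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A start barrier forces the tasks of a parallel job to begin together, so workers can stand idle while jobs wait. Walker and Fidler recently gave an exponential bound on the waiting time in such systems, assuming iid exponential task times.

We remove this assumption. We consider first-come first-served systems whose jobs are iid and independent of the arrivals. Within a job, the barrier type, the number of tasks and the task times may have any joint distribution. For renewal arrivals we prove that the waiting time has a tail bound $\alpha e^{-\theta\tau}$ with finite $\alpha$ if and only if $\rho_S(\theta)\le\rho_A(-\theta)$, where $\rho_A$ is the usual arrival parameter and $\rho_S$ is a growth rate of the backlogged system. This gives the exact decay rate, and the bound holds at that rate itself. For $(\sigma,\rho)$-constrained arrivals the bound holds under strict inequality. We enclose $\rho_S$ between closed forms and give simple prefactors for bounded tasks and for iid phase-type or new-better-than-used tasks.

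## I. Introduction

A parallel system has $s$ **workers** and a queue of **jobs**, each made up of several **tasks**. A job with a **start barrier** can begin only when there is a free worker for every one of its tasks. If it also has a **departure barrier**, it keeps all of these workers until its slowest task is done. Following Walker and Fidler [1], we call these **1-barrier** and **2-barrier** jobs, and speak of **Barrier Execution Mode (BEM)** systems. A **hybrid** system also serves jobs without barriers. In an $(s,k,l)$ system, a job of $k$ tasks leaves when $l$ of them have finished.

The main theorem of [1] bounds the time $W(n)$ from the arrival of job $n$ to the start of its last task:

$$\mathsf P[W(n)>\tau]\le\alpha e^{-\theta\tau}.\tag{1}$$

It concerns 1-barrier and hybrid systems with iid exponential task times. Memorylessness is essential to its proof, because it makes the spacings between job starts independent. With other task times the spacings are dependent, and the capacity lost to barriers depends on the shape of the distribution.

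In this paper we prove (1) for iid jobs of any distribution, independent of the arrivals and served in order of arrival. The tasks of a job may be dependent, so all of the systems above are covered. For renewal arrivals, Theorem 1 determines exactly the set of $\theta$ for which (1) holds with a finite $\alpha$, including its endpoint. It needs no density, steepness or non-lattice assumption. For the general arrival envelopes of [1], it gives (1) under the corresponding strict inequality.

This generality has two costs. The service parameter is defined by a limit, which we estimate from both sides. The prefactor is larger than in [1], and for exponential tasks with a barrier on every job the prefactor of [1] remains the better one. For jobs without barriers some increase is necessary: Section III-D gives a counterexample to the value $\alpha=1$ stated in [1].

### A. Earlier Work on Systems with Blocking Barriers

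*1) Start barriers.* Green [2] found the waiting time distribution of the 1-barrier model with Poisson arrivals and exponential tasks, and Ittimakin and Kao [3] gave a matrix-geometric treatment. For general task times, Federgruen and Green [4] proposed approximations. The bounds in [1] build on the max-plus network calculus of [5]. Olvera-Cravioto and Ruiz-Lacedelli [6] obtained tail asymptotics for general task times in a different model, with random routing and in a many-server limit.

*2) Queues without barriers.* For one worker and one task per job, (1) is Kingman's inequality [7]. Tail asymptotics for multiserver queues are given in [8], [9]. There a backlog keeps every worker busy, so the workers behave as independent renewal processes. Barriers destroy this structure.

*3) Monotone systems.* The saturation rule of Baccelli and Foss [10] derives stability from the backlogged system. Baccelli et al. [11] recently applied it to multiserver jobs, which are 2-barrier jobs in our terms. The result closest to ours is due to Lelarge [12]. For monotone-separable networks with renewal arrivals and light tails, he found the logarithmic tail asymptotics of the time needed to empty the network. A single long task delays emptying but need not make any job wait. His exponent can therefore be far below that of the waiting time (see Section III-D), and logarithmic asymptotics give no bound at the critical rate.

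*4) Methods.* We take monotonicity and the use of the backlogged system from [10]–[12]. The counting argument in Lemma 3(a) is the one in McMillan's proof of Kraft's inequality [13]. The comparison of events with their conditional probabilities in Lemma 4(b) is a standard device [14], [15]. Our main new step is the treatment of tasks that are already running when a backlog begins.

## II. Stability with General Task Times

### A. System Model

Job $n\ge1$ arrives at time $A(n)$, and $A(m,n)=A(n)-A(m)$. The system is initially empty.

**Definition 1 (General BEM system).** Job $J(n)$ consists of a flag indicating a start barrier, a number of tasks $K(n)\ge1$, and times $Q_1(n),\dots,Q_{K(n)}(n)\in[0,\infty)$ for which the tasks occupy their workers. Jobs with a barrier have $K(n)\le s$. The jobs are iid, independent of the arrivals, and served first-come first-served.

We write $L=\max_iQ_i$ and $H=\sum_iQ_i$ for the longest task and the total work of a job, and exclude the trivial case $\mathsf P[L=0]=1$. A 2-barrier job is modeled by replacing every $Q_i$ with $L$. An $(s,k,l)$ job is modeled by replacing $Q_i$ with $\min\{Q_i,Q_{(l)}\}$ for one barrier, or with $Q_{(l)}$ for two, where $Q_{(l)}$ is the $l$th smallest task time.

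We divide the tasks into **groups** that start together. A barrier job is one group, and any other job is a sequence of groups of one task each. If group $i$ has $k$ tasks and belongs to job $n$, it starts at

$$v_i=\max\{A(n),\,v_{i-1},\,f_i\},\qquad v_0=-\infty.\tag{2}$$

Here $f_i$ is the $(s-k+1)$th largest finishing time among the tasks of earlier groups, or $-\infty$ if there are too few such tasks. When we compare with systems that have fewer workers, we put $f_i=+\infty$ for a group that does not fit. The **waiting time** $W(n)$ is the start time of the last group of job $n$, minus $A(n)$.

### B. The Backlogged System

Let $\mathbf J$ be a finite list of jobs and $x$ a finite list of real numbers. Run (2) with all jobs of $\mathbf J$ arriving at time $0$, counting the entries of $x$ as finishing times of earlier tasks. We denote the start time of the last group by $S(x;\mathbf J)$, and omit $x$ if it is empty.

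We abbreviate $S(m,n)=S(J(m),\dots,J(n))$ and $S_j=S(1,j)$, with value $0$ for an empty list of jobs. The list of all task times in $\mathbf J$ is $Q(\mathbf J)$. A superscript $[b]$ indicates a system with $b$ workers.

**Lemma 1 (Sample paths).**

(a) Start times do not decrease if arrivals are delayed, tasks are lengthened, workers are removed, or entries of $x$ are increased or added. Nonpositive entries of $x$ have no effect.

(b) In any run of (2), let $\mathbf J$ be a nonempty list of consecutive jobs, none of whose groups starts before time $t$. Let $x$ list lower bounds on the finishing times of distinct earlier tasks. Then the last group of $\mathbf J$ starts no earlier than $t+S(x-t;\mathbf J)$. In particular,

$$S(\mathbf J,\mathbf J')\ge S(\mathbf J)+S(\mathbf J'),\qquad S(\mathbf J,\mathbf J')\ge S(Q(\mathbf J);\mathbf J').\tag{3}$$

(c) If no entry of $x$ exceeds $y\ge0$, then $S(x;\mathbf J)\le y+S(\mathbf J)$.

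(d) For a single number $z$, $S(z;\mathbf J)\ge\min\{z,S^{[s-1]}(\mathbf J)\}$.

(e) Let $m\le n$ be the last job whose first group starts on arrival. Let $R$ list the residual times at $A(m)$ of the unfinished tasks of jobs before $m$. All groups of those jobs have started by $A(m)$, the list $R$ has at most $s-1$ entries, and

$$W(n)=S(R;J(m),\dots,J(n))-A(m,n).\tag{4}$$

*Proof.* The right side of (2) is nondecreasing in all the times involved, is nonincreasing in $s$, and commutes with time shifts. Induction over the groups gives (a) and (b). For (c), delay all arrivals to time $y$ and shift.

For (d), suppose $S(z;\mathbf J)<z$. Let $v_i$ be the start times in this run and $v_i'$ those that define $S^{[s-1]}(\mathbf J)$. Assume $v'_h\le v_h$ for $h<i$, and let group $i$ have $k$ tasks. At most $s-k$ earlier finishing times exceed $v_i$, and $z$ is one of them. Hence $k\le s-1$, and in the smaller system at most $s-1-k$ earlier finishing times exceed $v_i$. Thus $v'_i\le v_i$, and (d) follows by induction.

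In (e), $m$ exists because job 1 qualifies. The first two claims follow from (2) for the first group of job $m$. For every later group up to the end of job $n$, dropping the arrival time from (2) does not change the maximum. This gives (4). ∎

### C. The Service Parameter and the Stability Region

**Definition 2 (Service parameter).** For $\theta>0$ let

$$\rho_S(\theta)=\sup_{j\ge1}\frac1{j\theta}\ln\mathsf E\big[e^{\theta S_j}\big]\in[0,\infty].$$

By the superadditivity in (3) and Fekete's lemma, the supremum is also the limit as $j\to\infty$. The limit $\gamma=\lim_j\mathsf E[S_j]/j$ exists for the same reason.

**Lemma 2.**

(a) If no group has more than $k\le s$ tasks, then

$$\frac1\theta\ln\mathsf E\big[e^{\theta H/s}\big]\le\rho_S(\theta)\le\frac1\theta\ln\mathsf E\big[e^{\theta H/(s-k+1)}\big].\tag{5}$$

(b) If $\mathsf E[e^{\delta H}]<\infty$ for some $\delta>0$, then $\rho_S(\theta)\to\gamma$ as $\theta\to0$.

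(c) The function $U(t)=\sum_{j\ge0}\mathsf P[S_j\le t]$ satisfies $1\le U(t)\le C(1+t)$ for some constant $C$ and all $t\ge0$.

*Proof.* (a) Before time $S_j$ some group is blocked, so at least $s-k+1$ workers are busy. Hence $(s-k+1)S_j\le\sum_{i\le j}H(i)$, which gives the upper bound.

For the lower bound, truncate all task times at $y$, which cannot increase $S_j$. When the last group starts, at most $sy$ work remains. Thus $sS_j+sy$ is at least the truncated work of the $j$ jobs. Take exponential moments, let $j\to\infty$, and then let $y\to\infty$.

(b) Jensen's inequality gives $\rho_S(\theta)\ge\gamma$. Let $C_j\le\sum_{i\le j}H(i)$ be the time at which the backlogged system completes the first $j$ jobs. Delaying each block of $j$ jobs until the previous block is complete bounds $S_{ij}$ by a sum of $i$ independent copies of $C_j$. Therefore

$$\rho_S(\theta)\le\frac1{j\theta}\ln\mathsf E[e^{\theta C_j}]\to\frac{\mathsf E[C_j]}{j}\qquad(\theta\to0).$$

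Finally, $\mathsf E[C_j]\le\mathsf E[S_j]+\mathsf E[\max_{i\le j}L(i)]=\mathsf E[S_j]+o(j)$.

(c) The term $j=0$ gives $U\ge1$. Choose $\delta>0$ with $\mathsf P[L\ge\delta]>0$. If each of the first $s$ jobs has $L\ge\delta$, then $S_{s+1}\ge\delta$. So $\beta=\mathsf P[S_{s+1}\ge\delta]$ is positive.

Divide the jobs into blocks of $s+1$. By (3), $S_j>t$ once the first $j$ jobs contain $\lfloor t/\delta\rfloor+1$ blocks with $S\ge\delta$. Hence $U(t)\le(s+1)(\lfloor t/\delta\rfloor+1)/\beta$. ∎

For renewal arrivals with mean spacing below $\gamma$, superadditivity and the law of large numbers give $W(n)\ge S_n-A(1,n)\to\infty$. If the mean spacing exceeds $\gamma$ and $H$ has an exponential moment, Lemma 2(b) shows that the condition of Theorem 1 below holds for small $\theta$. For light-tailed jobs, the bound thus covers the whole interior of the stability region.

## III. Performance Bounds for General BEM Systems

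### A. Arrival Envelopes and Maximal Inequalities

We use the arrival model of [1], [5].

**Definition 3 (Arrivals).** The arrivals are $(\sigma_A,\rho_A)$-constrained if, for all $n\ge m\ge1$,

$$\mathsf E\big[e^{-\theta A(m,n)}\big]\le e^{-\theta(\rho_A(-\theta)(n-m)-\sigma_A(-\theta))}.$$

They are **GI** if the inter-arrival times are iid. In that case we always take $\sigma_A=0$ and $\rho_A(-\theta)=-\frac1\theta\ln\mathsf E[e^{-\theta A(1,2)}]$.

For the proofs we extend the jobs, and any iid inter-arrival times, to iid sequences indexed by all integers. Jobs with index below 1 never enter the actual system.

Since $S(m,n)$ is not a sum of independent terms, Kingman's martingale is unavailable. The next lemma replaces it.

**Lemma 3.** Let $X(i)$ be iid real random variables, independent of the jobs, and put $Y(m,n)=S(m,n)-\sum_{i=m}^nX(i)$.

(a) Suppose $\mathsf E[e^{\theta Y(1,j)}]\le1$ for all $j\ge1$. Let $D_m$, $n-N<m\le n$, be disjoint events, where $D_m$ is determined by the pairs $(J(i),X(i))$ with $m\le i\le n$. Then

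$$\sum_m\mathsf E\big[e^{\theta Y(m,n)};D_m\big]\le1.$$

(b) Suppose $\mathsf E[e^{\theta Y(1,j)}]>1$ for some $j$. Then $\mathsf P[Y(1,g)\ge y]>e^{-\theta y}$ for some $g\ge1$ and $y>0$. This holds for any number of workers, even if $S$ can be infinite.

*Proof.* (a) Call the sum $\Gamma$. Read the pairs backwards from $n$. If $D_m$ occurs, cut off the pairs $m,\dots,n$ as a block, and apply the same rule, shifted, to the remaining pairs.

For each tuple $(j_1,\dots,j_i)\in\{1,\dots,N\}^i$, consider the event that the first $i$ blocks exist and have these lengths. These events are disjoint. On each of them, integrate the product of $e^{\theta Y}$ over the $i$ blocks. By independence the integrals add up to $\Gamma^i$.

By (3) the product is at most $e^{\theta Y(n-j+1,n)}$, where $j=j_1+\dots+j_i$. Collecting the tuples with the same $j$ gives

$$\Gamma^i\le\sum_{j=1}^{iN}\mathsf E\big[e^{\theta Y(n-j+1,n)}\big]\le iN.$$

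Since $i$ is arbitrary, $\Gamma\le1$.

(b) By Fatou's lemma, $\mathsf E[e^{\theta'Y(1,j)}]>1$ for some $\theta'\in(0,\theta)$. By (3), $\mathsf E[e^{\theta'Y(1,ij)}]\to\infty$ as $i\to\infty$. If the claim were false, integrating the tail would give $\mathsf E[e^{\theta'Y(1,g)}]\le\theta/(\theta-\theta')$ for every $g$, a contradiction. ∎

Now fix $n$. For $m\le n$, let $\mathcal F_m$ be generated by $J(m),\dots,J(n)$ and by $A(i,i+1)$ for $m\le i<n$. These σ-fields grow as $m$ decreases. For an integer $d\ge0$ and a real $z$, define

$$G_m(d,z)=\{S(m-d,n)>z+A(m,n)\}.$$

Unions and sums over $m$ below run from $1$ to $n$.

**Lemma 4.** Assume GI arrivals and $\rho_S(\theta)\le\rho\le\rho_A(-\theta)$.

(a) $\mathsf P\big[\bigcup_mG_m(d,z)\big]\le e^{\theta\rho(d+1)-\theta z}$.

(b) Let $(w_\nu,d_\nu,z_\nu)$ be countably many triples with $w_\nu\ge1$ and $d_\nu\ge1$. Let $E_1,\dots,E_n$ be any events such that

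$$\mathsf P[E_m\mid\mathcal F_m]\le\sum_\nu w_\nu\,\mathsf P[G_m(d_\nu,z_\nu)\mid\mathcal F_m].$$

Then

$$\mathsf P\Big[\bigcup_mE_m\Big]\le4\sum_\nu w_\nu d_\nu\,e^{\theta\rho(d_\nu+1)-\theta z_\nu}.$$

*Proof.* (a) Put $X(i)=A(i-1,i)-\rho_A(-\theta)+\rho$. Then $X(i)\le A(i-1,i)$ and $\mathsf E[e^{-\theta X(i)}]=e^{-\theta\rho}$. By Definition 2, the hypothesis of Lemma 3(a) holds.

Write $G_m=G_m(d,z)$ and $D_{m-d}=G_m\setminus\bigcup_{m'>m}G_{m'}$. These events are disjoint. The event $D_{m-d}$ is determined by $J(m-d),\dots,J(n)$ and $X(m+1),\dots,X(n)$. On it we have $Y(m-d,n)>z-\sum_{i=m-d}^mX(i)$, and these $d+1$ variables are independent of the event. Hence

$$\mathsf E\big[e^{\theta Y(m-d,n)};D_{m-d}\big]\ge e^{\theta z-\theta\rho(d+1)}\,\mathsf P[D_{m-d}].$$

Sum over $m$ and apply Lemma 3(a).

(b) Let $q_m=\mathsf P[E_m\mid\mathcal F_m]$ and $\Sigma_m=\sum_{i=m}^nq_i$. Since $\Sigma_m$ is $\mathcal F_m$-measurable,

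$$\mathsf P\Big[\bigcup_mE_m\Big]\le\mathsf P[\Sigma_1>1]+\mathsf E\Big[\sum_mq_m1_{\{\Sigma_m\le1\}}\Big]\le2\,\mathsf E[\min\{1,\Sigma_1\}].\tag{6}$$

Next fix $d\ge1$ and $z$, and let $\pi_m=\mathsf P[G_m\mid\mathcal F_m]$. Let $I$ be a residue class modulo $d$ in $\{1,\dots,n\}$. For $m\in I$, let $B_m$ be the event that no $G_{m'}$ with $m'\in I$ and $m'>m$ occurs. Each such $G_{m'}$ lies in $\mathcal F_{m'-d}\subseteq\mathcal F_m$, so $B_m\in\mathcal F_m$. Pointwise,

$$\min\Big\{1,\sum_{m\in I}\pi_m\Big\}\le1_{\bigcup_{m\in I}G_m}+\sum_{m\in I}\pi_m1_{B_m}.$$

Both terms on the right have expectation $\mathsf P[\bigcup_{m\in I}G_m]$. The function $\min\{1,\cdot\}$ is subadditive, so summing over the $d$ classes and using (a) gives

$$\mathsf E\Big[\min\Big\{1,\sum_m\pi_m\Big\}\Big]\le2d\,e^{\theta\rho(d+1)-\theta z}.\tag{7}$$

Insert the hypothesis into (6). Subadditivity, the inequality $\min\{1,wx\}\le w\min\{1,x\}$ for $w\ge1$, and (7) complete the proof. ∎

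### B. The Waiting Time Bound

For GI arrivals, $W(n)$ is stochastically nondecreasing in $n$, because deleting the first job can only advance the others. We let $W\in[0,\infty]$ have the limiting distribution, so that $\mathsf P[W>\tau]=\sup_n\mathsf P[W(n)>\tau]$.

**Theorem 1 (General BEM system).** Consider a system as in Definition 1, and let $\theta>0$. For every finite $\rho\ge\rho_S(\theta)$ there is a finite $\alpha_0\ge1$, depending only on $s$, $\theta$, $\rho$ and the job distribution, such that (1) holds for all $n\ge1$ and $\tau\ge0$ in each of the following cases.

(i) The arrivals are GI, $\rho\le\rho_A(-\theta)$, and $\alpha=\alpha_0$.

(ii) The arrivals are $(\sigma_A,\rho_A)$-constrained, $\rho<\rho_A(-\theta)$, and

$$\alpha=\frac{\alpha_0\,e^{\theta\sigma_A(-\theta)}}{1-e^{-\theta(\rho_A(-\theta)-\rho)}}.$$

Conversely, if the arrivals are GI and $\rho_S(\theta)>\rho_A(-\theta)$, then no finite $\alpha$ makes (1) hold for all $n$ and $\tau$. Moreover, for GI arrivals,

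$$\lim_{\tau\to\infty}-\frac1\tau\ln\mathsf P[W>\tau]=\theta^*:=\sup\{\theta>0:\rho_S(\theta)\le\rho_A(-\theta)\},\tag{8}$$

where $\sup\emptyset=0$. If $0<\theta^*<\infty$, then (i) applies at $\theta=\theta^*$.

The difficulty is the list $R$ in (4). It may come from jobs that started long ago, and we have to sum over their possible ages. We first reduce the system until losing one more worker strictly raises the service parameter. An old job keeps a worker away from the others throughout its age, and this yields a factor that decays geometrically in the age.

*Proof of (i).* **Step 1: Removing workers.** Let $b\le s$ be the smallest number of workers with $\rho_S^{[b]}(\theta)\le\rho$. Then $b\ge1$, and almost surely every group fits on $b$ workers. So the $b$-worker system satisfies Definition 1. By Lemma 1(a) it suffices to bound its waiting times. For the rest of the proof of (i), $S$, $U$, $G_m$ and $W(n)$ refer to this system.

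By minimality, $\rho_S^{[b-1]}(\theta)>\rho$. Apply Lemma 3(b) to $b-1$ workers with $X(i)\equiv\rho$, and put $t=y+\rho g$. We obtain $g\ge1$ and $t>0$ such that

$$p:=\mathsf P\big[S_g^{[b-1]}\ge t\big]\qquad\text{satisfies}\qquad\kappa:=p\,e^{\theta(t-\rho g)}>1.\tag{9}$$

**Step 2: Listing the old jobs.** Write $\mathbf J_m=(J(m),\dots,J(n))$. For integers $r\ge1$ and $u\ge0$, call a list of jobs $J'_1,\dots,J'_r$ **$(m,u)$-bad** if the longest task of $J'_1$ exceeds $ut$ and

$$S\big(Q(J'_1)-ut,\;Q(J'_2,\dots,J'_r);\;\mathbf J_m\big)>\tau+A(m,n).\tag{10}$$

Let $\phi_m(r,u)$ be the conditional probability, given $\mathcal F_m$, that $r$ iid jobs independent of $\mathcal F_m$ are $(m,u)$-bad.

Suppose $W(n)>\tau$, and take $m$ and $R$ from Lemma 1(e). If $R$ is empty, then $G_m(0,\tau)$ occurs. Otherwise the entries of $R$ come from jobs $j_1<\dots<j_r<m$, with $1\le r\le b-1$. Let $a\ge0$ be the time from the start of the last group of job $j_1$ until $A(m)$, and put $u=\lfloor a/t\rfloor$. Then two statements hold.

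1. *The jobs $J(j_1),\dots,J(j_r)$ are $(m,u)$-bad.* Every task of job $j_1$ started at least $a\ge ut$ before $A(m)$, and one of them is unfinished. The residual times of the other jobs are at most their task times. So (10) follows from (4) and Lemma 1(a).

2. *With $j_{r+1}=m$, we have $S(j_i+1,j_{i+1}-1)\le(u+1)t$ for $i=1,\dots,r$.* All groups of the jobs in such a gap start during $[A(m)-a,A(m)]$, so Lemma 1(b) bounds the left side by $a$.

For each $m$, let $E_m$ be the event that both statements hold for some $1\le r\le b-1$, some $u\ge0$ and some integers $j_1<\dots<j_r<m$. We have shown that

$$\{W(n)>\tau\}\subseteq\bigcup_mG_m(0,\tau)\;\cup\;\bigcup_mE_m.\tag{11}$$

For fixed indices, the $r$ jobs and the $r$ gaps are independent of each other and of $\mathcal F_m$. The indices are determined by the $r$ gap lengths. Summing over these lengths gives

$$\mathsf P[E_m\mid\mathcal F_m]\le\sum_{r=1}^{b-1}\sum_{u\ge0}U((u+1)t)^r\,\phi_m(r,u).\tag{12}$$

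**Step 3: Reproducing the old jobs in the backlogged system.** Fix $r$ and $u$, and put $d=r+ug$. Label the jobs $m-d,\dots,m-1$, in order, as

$$J'_1,\ \mathbf B_1,\dots,\mathbf B_u,\ J'_2,\dots,J'_r,$$

where each $\mathbf B_i$ is a block of $g$ jobs. Consider the event that $J'_1,\dots,J'_r$ are $(m,u)$-bad and $S^{[b-1]}(\mathbf B_i)\ge t$ for every $i$. Given $\mathcal F_m$, it has probability $p^u\phi_m(r,u)$.

On this event, let $z>ut$ be the longest task time of $J'_1$. By (3) and Lemma 1(a) and (d),

$$S(J'_1,\mathbf B_1,\dots,\mathbf B_u)\ge\min\big\{z,\,S^{[b-1]}(\mathbf B_1,\dots,\mathbf B_u)\big\}\ge ut.$$

For $u=0$ this is trivial. In the run that defines $S(m-d,n)$, all subsequent groups therefore start at time $ut$ or later. The tasks of $J'_1$ finish no earlier than $Q(J'_1)$. Those of $J'_2,\dots,J'_r$ finish no earlier than $ut+Q(J'_2,\dots,J'_r)$.

Apply Lemma 1(b) to $\mathbf J_m$ at time $ut$. Together with (10), it gives $S(m-d,n)>ut+\tau+A(m,n)$. Hence

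$$\phi_m(r,u)\le p^{-u}\,\mathsf P[G_m(r+ug,\;\tau+ut)\mid\mathcal F_m].\tag{13}$$

**Step 4: Summation.** By (12) and (13), Lemma 4(b) applies with $\nu=(r,u)$ and

$$w_\nu=U((u+1)t)^rp^{-u}\ge1,\qquad d_\nu=r+ug,\qquad z_\nu=\tau+ut.$$

Lemma 4(a) bounds the first union in (11). Since $p^{-u}e^{\theta u(\rho g-t)}=\kappa^{-u}$, we obtain (1) with

$$\alpha_0=e^{\theta\rho}\Big(1+4\sum_{r=1}^{b-1}\sum_{u\ge0}(r+ug)\,\big(e^{\theta\rho}\,U((u+1)t)\big)^r\,\kappa^{-u}\Big).\tag{14}$$

The series converges because $\kappa>1$ and, by Lemma 2(c), $U$ grows at most linearly. None of $b$, $g$, $t$, $\kappa$ and $U$ depends on the arrivals.

*Proof of (ii).* Let $\Delta=\max_{1\le m\le n}\{\rho(n-m)-A(m,n)\}$. Delay the arrival of each job $m\le n$ to $A(n)+\Delta-\rho(n-m)\ge A(m)$. By Lemma 1(a), $W(n)\le\Delta+W'(n)$, where $W'(n)$ is the waiting time under constant inter-arrival times $\rho$.

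The variable $W'(n)$ depends only on the jobs, so it is independent of $\Delta$. It satisfies the bound in (i), which extends to negative $\tau$ because $\alpha_0\ge1$. Thus $\mathsf P[W(n)>\tau]\le\alpha_0\,\mathsf E[e^{\theta\Delta}]\,e^{-\theta\tau}$. Bounding the maximum by a sum and using Definition 3,

$$\mathsf E[e^{\theta\Delta}]\le e^{\theta\sigma_A(-\theta)}\sum_{j\ge0}e^{-\theta(\rho_A(-\theta)-\rho)j}.$$

*Proof of the remaining claims.* Let $\rho_S(\theta)>\rho_A(-\theta)$. Lemma 3(b) with $X(i)=A(i-1,i)$ gives $g\ge1$, $y>0$ and $\theta_1\in[0,\theta)$ with $\mathsf P[Y(1,g)\ge y]=e^{-\theta_1y}$.

By Lemma 1(b), $W(ig)\ge Y(1,ig)$. Superadditivity and independence then give $\mathsf P[W(ig)\ge iy]\ge e^{-\theta_1iy}$. Taking $i=\lfloor\tau/y\rfloor+1$,

$$\mathsf P[W>\tau]\ge e^{-\theta_1(\tau+y)}.$$

This rules out (1). Applied to every $\theta>\theta^*$ and combined with (i), it proves (8).

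Finally, the condition $\rho_S(\theta)\le\rho_A(-\theta)$ says that $\mathsf E[e^{\theta Y(1,j)}]\le1$ for all $j$. By Fatou's lemma it also holds at $\theta^*$ when $0<\theta^*<\infty$. ∎

### C. Evaluating the Bound

The theorem accepts any upper estimate $\rho$ of $\rho_S(\theta)$, such as the right side of (5). The constant (14) covers every distribution and can be very large. We now give simpler constants for common cases.

**Corollary 1 (Dependent tasks).** If $L\le y$ almost surely, Theorem 1 holds with $\alpha_0=e^{\theta(\rho+y)}$. For any job distribution, GI arrivals, $\rho_S(\theta)\le\rho<\rho_A(-\theta)$ and any $y\ge0$, the bound (1) holds with the possibly infinite constant

$$\alpha=e^{\theta\rho}\left(e^{\theta y}+\frac{\mathsf E[U(L)e^{\theta L};L>y]}{1-e^{-\theta(\rho_A(-\theta)-\rho)}}\right).\tag{15}$$

*Proof.* Assume GI arrivals, let $W(n)>\tau$, and take $m$ and $R$ from Lemma 1(e). If no entry of $R$ exceeds $y$, then $G_m(0,\tau-y)$ occurs by Lemma 1(c). Lemma 4(a) gives the first term of (15). This settles case (i) of the theorem for bounded tasks, and case (ii) follows as before.

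Otherwise, let $j<m$ be a job with the largest residual time. Then $L(j)>y$, and Lemma 1(b) and (c) give

$$S(j+1,m-1)\le L(j),\qquad L(j)+S(m,n)>\tau+A(m,n).$$

Apply Chernoff's bound to the second inequality, use independence, and sum over $j$. The result is at most

$$\mathsf E[U(L)e^{\theta L};L>y]\;e^{\theta\rho(n-m+1)-\theta\rho_A(-\theta)(n-m)}\,e^{-\theta\tau}.$$

Summing over $m$ gives the second term. ∎

Formula (15) is suited to high loads. Suppose $L$ has an exponential moment and $\theta\to0$, while $\rho$ stays bounded and $\rho_A(-\theta)-\rho$ is at least a fixed power of $\theta$. Then the choice $y=\theta^{-1/2}$ gives $\alpha\to1$.

Next let the task times be iid and independent of the flags and task counts. Suppose their tail $\bar F$ satisfies, for some $c\ge1$,

$$\bar F(a+x)\le c\,\bar F(a)\bar F(x)\qquad(a,x\ge0).\tag{16}$$

For $c=1$ this is the new-better-than-used class, which includes deterministic, uniform, Erlang and shifted exponential times.

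Every phase-type distribution satisfies (16) for some $c$. To see this, let $\bar F_i$ be the tail starting from a reachable phase $i$, and let $\beta_i>0$ be the probability of being in that phase at time 1. Then $\bar F(x)\ge\bar F(1+x)\ge\beta_i\bar F_i(x)$, and $\bar F(a+x)/\bar F(a)$ is a mixture of the $\bar F_i(x)$.

**Corollary 2 (Independent tasks).** Assume iid task times as above that satisfy (16). Suppose every job has at least $k_{\min}$ tasks, and put $d=\lceil s/k_{\min}\rceil$. Then Theorem 1 holds with

$$\alpha_0=4d\,c^s\,e^{\theta\rho(d+1)}.\tag{17}$$

Further, let $\hat Q$ be a list of $s$ iid task times, independent of everything else, and define

$$\hat\rho_N=\frac1{N\theta}\ln\Big(c^s\,\mathsf E\big[e^{\theta S(\hat Q;J(1),\dots,J(N))}\big]\Big).$$

Then for every $N\ge1$,

$$\rho_S(\theta)\le\hat\rho_N\le\rho_S(\theta)+\frac1N\Big(d\rho_S(\theta)+\frac{s\ln c}\theta\Big).\tag{18}$$

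*Proof.* The schedule up to a given instant is unaffected by changing the lengths of the tasks running at that instant, provided they remain unfinished. Condition on the arrivals, the flags, the task counts, and the starts and completions so far. The residual times $R$ are then independent, and a task of age $a$ has residual tail $\bar F(a+x)/\bar F(a)\le c\bar F(x)$.

Pad $R$ with zeros to length $s$. Integrating over level sets, one coordinate at a time, shows that under this conditioning

$$\mathsf E[\psi(R)]\le c^s\,\mathsf E[\psi(\hat Q)]\tag{19}$$

for every nonnegative, coordinatewise nondecreasing $\psi$.

For (17), assume GI arrivals. Let $E_m$ be the event that all groups of jobs before $m$ have started by $A(m)$, and that their residual times $R$ satisfy $S(R;\mathbf J_m)>\tau+A(m,n)$. By Lemma 1(e), these events cover $\{W(n)>\tau\}$. The history of those jobs up to $A(m)$ is independent of $\mathcal F_m$, so (19) gives

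$$\mathsf P[E_m\mid\mathcal F_m]\le c^s\,\mathsf P\big[S(\hat Q;\mathbf J_m)>\tau+A(m,n)\mid\mathcal F_m\big].$$

The first $s$ tasks of jobs $m-d,\dots,m-1$ form a copy of $\hat Q$. By (3), the right side is at most $c^s\,\mathsf P[G_m(d,\tau)\mid\mathcal F_m]$. Lemma 4(b) gives (17) in case (i), and case (ii) follows as before.

For (18), write $S_{j+N}=S_j+S(R;J(j+1),\dots,J(j+N))$, where $R$ lists the residual times of the first $j$ jobs at time $S_j$. Applying (19) at that time gives

$$\mathsf E[e^{\theta S_{j+N}}]\le\mathsf E[e^{\theta S_j}]\,e^{N\theta\hat\rho_N}.$$

Iteration proves the first inequality. For the second, use the first $d$ jobs to supply $\hat Q$. Then (3) gives

$$e^{N\theta\hat\rho_N}\le c^s\,\mathsf E[e^{\theta S_{N+d}}]\le c^se^{(N+d)\theta\rho_S(\theta)}.\qquad∎$$

Under (16), a finite $\rho_S(\theta)$ is thus determined to within $O(1/N)$ by an expectation over $N$ jobs. Every finite $\hat\rho_N$ is a valid choice of $\rho$ in the theorem.

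### D. Results

*1) Exponential tasks.* Let the task times be iid exponential with rate $\mu$, so that $c=1$. In the run that defines $\hat\rho_N$, all $s$ workers are busy just after each group starts. By memorylessness the spacings between jobs are iid, so $\hat\rho_N$ does not depend on $N$. Then (18) gives

$$e^{\theta\rho_S(\theta)}=\mathsf E\Bigg[1_{\text{barrier}}\prod_{j=s-K+1}^s\frac{j\mu}{j\mu-\theta}+1_{\text{no barrier}}\Big(\frac{s\mu}{s\mu-\theta}\Big)^K\Bigg],$$

where a factor with nonpositive denominator is infinite. This is the service parameter of [1]. Theorem 1 therefore recovers the decay rate of [1] and shows that it is exact for GI arrivals.

*2) The prefactor cannot always be one.* Take jobs without barriers, with $K=s$ exponential tasks of rate 1, and constant inter-arrival times 2. For $\theta\le s/2$,

$$\rho_S(\theta)=\frac s\theta\ln\frac s{s-\theta}\le2\ln2<2=\rho_A(-\theta).$$

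When job 2 arrives, the number $N$ of unfinished tasks is binomial with parameters $s$ and $e^{-2}$. The last task of job 2 starts after $N$ further completions, which occur at rate $s$. So $W(2)\to e^{-2}$ in probability as $s\to\infty$, and $\mathsf P[W(2)>0.1]\to1$.

The value $\theta=1/2$ meets the conditions of [1, Thm. 1], yet (1) fails with $\alpha=1$ for large $s$. The cause is the recursion for non-barrier jobs in the proof of [1, Lem. 1]. It takes the maximum with $A(n)$ after adding all $K(n)$ spacings, although the last $K(n)-1$ of them must follow the arrival. Systems in which every job has a barrier are not affected.

With $\theta=s/2$, the example forces $\alpha\ge(1-o(1))e^{\theta/10}$, while (17) with $\rho=2$ gives $\alpha_0=4e^{4\theta}$. A factor exponential in $\theta$, as in (17), is thus unavoidable.

*3) Redundant jobs.* In a 1-barrier $(s,k,l)$ system with exponential tasks of rate $\mu$, the work of a job is

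$$H=\sum_{i=1}^l(k-i+1)\big(Q_{(i)}-Q_{(i-1)}\big),\qquad Q_{(0)}=0.$$

This is a sum of $l$ independent exponentials of rate $\mu$. For $\theta<(s-k+1)\mu$, (5) becomes

$$\frac l\theta\ln\frac{s\mu}{s\mu-\theta}\le\rho_S(\theta)\le\frac l\theta\ln\frac{(s-k+1)\mu}{(s-k+1)\mu-\theta}.$$

For example, take $(s,k,l)=(128,4,2)$, $\mu=1$ and Poisson arrivals of rate 32. Equating each side with $\rho_A(-\theta)$ gives

$$43.7<109-\sqrt{4256}\le\theta^*\le112-\sqrt{4352}<46.1.$$

The time to empty this system is at least the duration $Q_{(2)}$ of the latest job, so its decay rate is at most 3. Bounding the waiting time through [12] would lose a factor of more than 14 in the exponent.

## IV. Conclusions

We have extended the waiting time bound of Walker and Fidler from exponential tasks to first-come first-served systems with arbitrary iid jobs that are independent of the arrivals. For renewal arrivals, the bound holds with a finite prefactor exactly when $\rho_S(\theta)\le\rho_A(-\theta)$, which identifies the optimal decay rate. For $(\sigma_A,\rho_A)$-constrained arrivals it holds under strict inequality.

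The service parameter always lies between the two closed forms in (5). For iid tasks satisfying (16), it can be approximated with an explicit error bound, and the prefactor has a simple form. We have not determined the smallest possible prefactor.
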